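# HYBRID REINFORCEMENT LEARNING UNDER DYNAMICS SHIFT WITHOUT THE LEARNED-POLICY TRANSFER TERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hybrid learner has offline data from a source environment and interacts with a target whose dynamics may differ arbitrarily. For general Bellman-complete classes, existing regret bounds pay two transfer moduli in every episode, one along an optimal policy and one along the learned policies. Testing critics in the target trades the second for a $T^{3/4}$ remainder and a linear charge for failed tests. Under the same assumptions, we replace the learned-policy modulus and the failed-test charge by a $\sqrt T$ term that involves only the policies the source overvalues. A pooled test gives a target-conditioned bound with a $\sqrt T$ remainder. When completeness extends to pointwise minima and maxima of critics, the learner adapts region by region and pays only for the coverability or rank of the unknown shifted region. Lower bounds show that this square-root cost is necessary, and that the regional guarantee is impossible under ordinary completeness.

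## 1 INTRODUCTION

A source environment can mislead a learner in two ways. It can undervalue a good route, which the learner then never tries. It can also overvalue a bad route, which the learner does try. The second error produces its own evidence, so it should not have to be paid in every episode.

Anonymous (2026), cited below as HDS, analyze this setting for general function classes. Their main guarantee (Theorem 1, with online form Theorem 21) bounds the loss per episode by an average over iterates $\pi$ of

$$\sum_{h}\sqrt{\delta_h^{\pi^\star|\pi}(\epsilon)}+\sum_{h}\sqrt{\delta_h^{\pi|\pi}(\epsilon)}+H^2\sqrt{\frac{\log|\mathcal A|}{2T}}. \tag{1}$$

The moduli $\delta$ measure target Bellman residuals of source-consistent critics. One overvalued action can keep the second sum at constant order. Their block algorithm (Theorem 2 and Corollary 3) controls this sum at a total cost of $\widetilde O(H^2T^{3/4})$, plus $H$ for each episode in a block whose test fails. Their handoff and master (Theorems 4 and 5) recover by learning without the source. Their Remark 12 asks for adaptation across regions within one policy.

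We use the source as a ceiling on target optimism. A hypothesis is pursued only if target data have not refuted it and source data pessimistically support its value. No information about the shift is required.

The paper makes four contributions.

1. *Removing the learned-policy term.* Under the assumptions of HDS, we keep the first and third terms of (1) and replace the second by a cost of order $\sqrt T$ in total. Its coefficient is the coverability of the overvalued policies alone. The bound also recovers (1), so no exploration assumption is added (Theorem 1).
2. *Certification at the square-root rate.* A pooled test has remainder $\widetilde O(H^2\sqrt T)$ and target radius $\widetilde O(H^2/t)$, in place of $T^{3/4}$ and $T^{-1/2}$. Its target-conditioned modulus is taken at a specific near-optimal policy (Theorem 2).
3. *Adaptation within a policy.* Under a stronger completeness condition, each state-action pair on the comparator's route is charged the smaller of its source and target errors. Exploration is charged only on the shifted region (Theorem 3).
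4. *Limits.* For shift at one stage, the exploration cost is optimal up to logarithms (Theorem 5). Under ordinary completeness, a shifted region of size one per stage can force linear regret for exponentially many episodes (Theorem 6).

**Related work.** Transfer moduli originate with Hanneke & Kpotufe (2024), and their Bellman versions are due to HDS. We combine Bellman-consistent pessimism (Xie et al., 2021) with the confidence sets of GOLF (Jin et al., 2021) and the coverability analysis of Xie et al. (2023). Tan & Xu (2024) introduced general-class bounds that hold for every partition into offline and online regions. They assume a single environment and use all-policy concentrability on the offline region.

The closest precedents for paying only for the shifted region are Jiang (2018) and Vemula et al. (2020; 2021). They are given a full approximate model, whose incorrect transitions they repair or avoid. Our learner has only a finite log with partial coverage. Other shifted-data results use separability (Qu et al., 2025), tabular bias bounds or model selection over them (Wu et al., 2026), linear mixtures (Zhang & Sinclair, 2026), or estimable density ratios (Chen et al., 2026).

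Taking the smaller of two indices appears in Cheung & Lyu (2024), and offline value envelopes in Reboul & Halconruy (2025). Those ceilings are valid upper bounds, whereas ours is a source lower bound. Li & Zhang (2026) project a pretrained critic onto a target confidence interval under a separability condition. Our parameter $\tau$ follows the biased-index idea of Lattimore (2015).

## 2 SOURCE DATA, TARGET DATA, AND TRANSFER MODULI

**Data and objective.** Two MDPs, indexed by $M\in\{\mathrm{src},\mathrm{tar}\}$, share states $\mathcal S$, finite actions $\mathcal A$, horizon $H$, initial law $\rho$, and rewards $r_h(s,a)\in[0,1]$. Let $\Delta_h(s,a)$ be the total variation distance between their kernels, and put $\ell=\log|\mathcal A|>0$.

The learner receives $n$ independent source episodes with state-action marginals $\mu_h$, then deploys $\pi_1,\dots,\pi_T$ in the target. The occupancy $d_h^\pi$, expectation $\mathbb E_\pi$, and initial value $V^\pi$ refer to the target. For an optimal policy $\pi^\star$ of value $V^\star$, set $\mathrm{Regret}(T)=\sum_t(V^\star-V^{\pi_t})$.

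**Critics and residuals.** The finite class $\mathcal F$ has component classes $\mathcal F_h$ with values in $[0,H-h+1]$, and $f_{H+1}=0$. Write $f_h(s,\pi)=\mathbb E_{a\sim\pi_h(\cdot|s)}f_h(s,a)$, let $f_1(\rho,\pi)$ be its initial mean, and put $\|e\|_m^2=\int e^2\,dm$. Define

$$\mathcal T_h^Mv=r_h+P_{M,h}v,\qquad e_h^M(f,\pi)=f_h-\mathcal T_h^Mf_{h+1}(\cdot,\pi).$$

**Function-class assumptions.** Fix an offline iteration count $K\le T$, and let $\eta_j=\sqrt{8\ell/j}/H$. The policy closure $\overline\Pi$ of HDS (Appendices B.1 and B.4) contains all policies reached from the uniform one by at most $T+K$ updates $\pi\mapsto\pi e^{\eta_jf}$, normalized per state, with $f\in\mathcal F$ and $j\le T$. Sections 3 and 4.1 use no other policies.

**Assumption 1** (Assumptions 1 and 2 of HDS). *For both $M$, all $\pi\in\overline\Pi$, all $f\in\mathcal F$, and all $h$, we have $Q_M^\pi\in\mathcal F$ and $\mathcal T_h^Mf_{h+1}(\cdot,\pi)\in\mathcal F_h$.*

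**Definition 1** (Transfer moduli, HDS). *The weak modulus is*

$$\delta_h^{\nu|\pi}(\epsilon)=\max\big\{\|e_h^{\mathrm{tar}}(f,\pi)\|^2_{d_h^\nu}:\ f\in\mathcal F,\ \|e_j^{\mathrm{src}}(f,\pi)\|_{\mu_j}^2\le\epsilon\ \text{ for all }j\big\}.$$

*The strong modulus $\widetilde\delta_h^{\nu|\pi}(\epsilon;\gamma,\nu')$ also requires $\|e_j^{\mathrm{tar}}(f,\pi)\|^2_{d_j^{\nu'}}\le\gamma$ for all $j$. An empty maximum is zero.*

### 2.1 Confidence sets and the size of a region

Each algorithm below uses finite classes $\mathcal V_{h+1}$ of continuations $v:\mathcal S\to[0,H-h]$. Given a deterministic $N\ge\max_h|\mathcal F_h||\mathcal V_{h+1}|$ and a failure probability $\delta_0\in(0,1)$, set

$$\iota=\log(4HN/\delta_0),\qquad \Lambda=74H^2\iota\log(1+T).$$

Consider the loss $\sum(g(s_h,a_h)-r_h-v(s_{h+1}))^2$ over target episodes $1,\dots,t-1$. Let $\mathcal C_{t,h}(v)$ contain the $g\in\mathcal F_h$ whose loss is within $18H^2\iota$ of the minimum over $\mathcal F_h$. Define $\mathcal C_h^{\mathrm{src}}(v)$ in the same way from the source episodes.

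**Definition 2** (Size). *For a policy set $\mathcal P$ and a region $X\subseteq\mathcal S\times\mathcal A$, let $c_h(\mathcal P,X)$ be the smaller of:*

- *the coverability, which is the infimal mass of a measure that is at least $d_h^\pi$ on $X$ for every $\pi\in\mathcal P$;*
- *the rank, which is the dimension spanned on $X$ by $\{g-\mathcal T_h^{\mathrm{tar}}v:g\in\mathcal F_h,\ v\in\mathcal V_{h+1}\}$.*

*Write $\kappa(\mathcal P)=\big(\sum_h\sqrt{c_h(\mathcal P,\mathcal S\times\mathcal A)}\big)^2$.*

## 3 OPTIMISM CAPPED BY SOURCE DATA

We take the source confidence sets $\widehat{\mathcal F}_{\mathrm{src}}(\pi)\subseteq\mathcal F$ from HDS. Call them *valid at tolerance $\epsilon$* if each contains $Q^\pi_{\mathrm{src}}$ and all its members satisfy $\max_h\|e_h^{\mathrm{src}}(f,\pi)\|^2_{\mu_h}\le\epsilon$. This is their event (6), so their tolerance applies unchanged. We need it only for the at most $K|\mathcal F|^K$ policies that Algorithm 1 can produce. For these, Lemma 8 gives $\epsilon=O(H^2K\log(2H|\mathcal F|/\delta_0)/n)$.

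Define the pessimistic source value and its excess over the target value by

$$L(\pi)=\min_{g\in\widehat{\mathcal F}_{\mathrm{src}}(\pi)}g_1(\rho,\pi),\qquad \mathrm{ov}(\pi)=(L(\pi)-V^\pi)_+.$$

Validity and Lemma 7 give

$$\mathrm{ov}(\pi)\le\min\Big\{(V^\pi_{\mathrm{src}}-V^\pi)_+,\ \sum_h\sqrt{\delta_h^{\pi|\pi}(\epsilon)}\Big\}. \tag{2}$$

**Algorithm 1: Source-Capped Optimism**

Input: $\tau\in(0,\infty]$. Set $\lambda=T\eta_1$ and $\eta=\eta_K$.

1. For each $f\in\mathcal F$, let $\pi_f\propto e^{\lambda f}$ and $U(f)=f_1(\rho,\pi_f)$.
2. For each $f$, start at $\pi^{f,1}=\pi_f$ and update $\pi^{f,k+1}\propto\pi^{f,k}e^{\eta g^k}$, where $g^k$ attains $L(\pi^{f,k})$. Let $\sigma_f$ maximize $L$ over $\pi^{f,1},\dots,\pi^{f,K}$.
3. Give $f$ the index $I(f)=\min\{U(f),\max\{L(\sigma_f),U(f)-\tau\}\}$.
4. In episode $t$, choose $f^t$ of largest index among critics with $f_h\in\mathcal C_{t,h}(f_{h+1}(\cdot,\pi_f))$ for all $h$. Deploy $\pi_t=\sigma_{f^t}$.

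A choice from an empty set is made arbitrarily. Let $\Pi_c=\{\sigma_f:f\in\mathcal F\}$ be the candidate set. We take $\mathcal V_{h+1}=\{g_{h+1}(\cdot,\pi_f),\,g_{h+1}(\cdot,\sigma_f):f,g\in\mathcal F\}$ and $N=2|\mathcal F|^3$. These classes are fixed once the source data are fixed, so target tests do not pay for the entropy of $\overline\Pi$.

Lemma 10 provides a critic $f^\circ$ with $f^\circ=Q_{\mathrm{tar}}^{\pi_{f^\circ}}$. The first and third terms of (1), averaged along its run, are

$$\Gamma=\frac1K\sum_{k=1}^K\sum_h\sqrt{\delta_h^{\pi^\star|\pi^{f^\circ,k}}(\epsilon)}+H^2\sqrt{\frac{\ell}{2K}}.$$

**Theorem 1** (Transfer without the learned-policy modulus). *Let Assumption 1 hold, and let the source sets be valid at tolerance $\epsilon$ with probability at least $1-\delta_0$. With probability at least $1-2\delta_0$, simultaneously for every optimal $\pi^\star$ and every $\mathcal P\subseteq\Pi_c$, Algorithm 1 satisfies*

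$$\mathrm{Regret}(T)\le T\min\{\Gamma,\tau\}+\sum_{t:\pi_t\notin\mathcal P}\mathrm{ov}(\pi_t)+\sqrt{\Lambda\kappa(\mathcal P)T_{\mathcal P}}+\frac{\Lambda\kappa(\Pi_c)}{4\tau}+H^2(\sqrt K+\sqrt\ell), \tag{3}$$

*where $T_{\mathcal P}$ counts episodes with $\pi_t\in\mathcal P$. In particular, for $\tau=\infty$ and $\mathcal P_+=\{\sigma\in\Pi_c:\mathrm{ov}(\sigma)>0\}$,*

$$\mathrm{Regret}(T)\le T\Gamma+\sqrt{\Lambda\kappa(\mathcal P_+)T}+H^2(\sqrt T+\sqrt\ell). \tag{4}$$

**Reading the bound.** Take $K=T$ and $\tau=\infty$. By (2), the choice $\mathcal P=\emptyset$ recovers (1) up to a constant in the optimization term. The two algorithms have different iterates, all within $\overline\Pi$.

In (4), the second modulus is gone. The set $\mathcal P_+$ is empty when the environments agree, however poor the source coverage. Dividing by $T$ bounds the suboptimality of the uniform mixture of deployed policies.

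For failed tests, let $\mathcal P$ contain the candidates for which no source-accepted critic has squared on-policy target residual at most $\gamma$ at every stage. Every other candidate has $\mathrm{ov}\le H\sqrt\gamma$. At $\gamma=H^2/T$, compatible episodes therefore add $H^2\sqrt T$. Incompatible episodes add the square root of their number, times $\sqrt{\Lambda\kappa(\mathcal P)}$.

A finite $\tau$ protects against a large $\Gamma$. Given $c_{\mathrm{on}}^2\ge\Lambda\kappa(\Pi_c)$, choose $\tau=c_{\mathrm{on}}^2/(H^2\sqrt T)$. This adds $H^2\sqrt T/4$ to (4) and caps its first term at $c_{\mathrm{on}}^2\sqrt T/H^2$. That is the trade-off of Theorem 5 in HDS, without its learned-policy modulus or its multiple copies.

**An example.** Appendix B.3 gives an instance with a single overvalued action. Every source-informed learner of HDS has regret $\Omega(T)$ there, as does every learner that discards the source. Algorithm 1 has regret $O(\sqrt T\log T)$.

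## 4 TARGET DATA IN THE COMPARATOR TERM

### 4.1 Certification at the square-root rate

For $\sigma\in\Pi_c$, let $L_t(\sigma)$ be the least value of $g_1(\rho,\sigma)$ over $g\in\widehat{\mathcal F}_{\mathrm{src}}(\sigma)$ satisfying $g_h\in\mathcal C_{t,h}(g_{h+1}(\cdot,\sigma))$ for all $h$. Set $L_t(\sigma)=H$ if there is no such critic. The next algorithm applies the max-min rule of Xie et al. (2021) to our candidates and checks its predictions against returns.

**Algorithm 2: Pooled Certification**

1. Deploy $\pi_t\in\arg\max_{\sigma\in\Pi_c}L_t(\sigma)$ and observe its return $R_t$.
2. Stop once $\sum_{i\le t}(L_i(\pi_i)-R_i)>2H^2\sqrt{\iota T}$.
3. After stopping, keep all data and follow step 4 of Algorithm 1.

Let $t_0$ be the stopping episode, or $T$ if there is none. Put $\sigma^\circ=\sigma_{f^\circ}$, and let $\bar\pi_t$ be the uniform episode-level mixture of $\pi_1,\dots,\pi_{t-1}$. Define

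$$\widetilde\Gamma_t=\sum_h\sqrt{\widetilde\delta_h^{\sigma^\circ|\sigma^\circ}\big(\epsilon;\,72H^2\iota/(t-1),\,\bar\pi_t\big)},$$

with no target constraint at $t=1$.

**Theorem 2** (Square-root certification). *Under the hypotheses of Theorem 1, with probability at least $1-3\delta_0$,*

$$\mathrm{Regret}(t_0)\le\sum_{t\le t_0}\min\{\Gamma,\widetilde\Gamma_t\}+4H^2\sqrt{\iota T}+H^2(\sqrt K+\sqrt\ell), \tag{5}$$

*and the remaining episodes satisfy (3). A stop occurs only if, for some $h$ and $i\le t\le t_0$,*

$$\|e_h^{\mathrm{tar}}(Q^{\pi_t}_{\mathrm{src}},\pi_t)\|^2_{d_h^{\pi_i}}>H^2\iota/T.$$

**Reading the bound.** The remainder in (5) involves no coverability or rank. Compared with Corollary 3 and Theorem 4 of HDS, it falls from $T^{3/4}$ to $\sqrt T$, and the source remains in use after the exit. With $K=1$, the source tolerance also loses its factor of $T$.

Two qualifications apply. Our strong modulus uses the near-optimal policy $\sigma^\circ$ for both evaluation and backup, so it is not ordered term by term against theirs. Our test is also stricter and may stop when theirs would not.

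### 4.2 Adaptation within a policy

Theorem 1 charges the whole route of an overvalued policy. To charge only its shifted part, we apply the cap at every state-action pair. Fix a finite class $\Pi$ of Markov policies before seeing data, and set

$$\mathcal U_h=\big\{\min\{f^+,\max\{g,f^-\}\}:f^+,g,f^-\in\mathcal F_h\big\},\qquad \mathcal V_h=\{u(\cdot,\pi):u\in\mathcal U_h,\ \pi\in\Pi\},$$

with $\mathcal V_{H+1}=\{0\}$. Here $\iota$ refers to these classes, and $\epsilon=72H^2\iota/n$.

**Assumption 2** (Completeness for clipped critics). *For both $M$, all $h$, and all $v\in\mathcal V_{h+1}$, some $[\mathcal T_h^Mv]\in\mathcal F_h$ is within $\xi\le H/\sqrt{\max\{n,T\}}$ of $\mathcal T_h^Mv$ in supremum norm.*

This holds for nets of the tabular, linear, and block classes of HDS. It also holds for nets of any class complete for all bounded continuations, as assumed by Li & Zhang (2026).

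A default choice of $\Pi$ is the set of greedy policies of $\prod_h\mathcal F_h$, with fixed tie-breaking. Then $N=\max_h|\mathcal F_h|^5$ suffices, and $\Pi$ contains a $2H\xi$-optimal policy (Appendix C.2).

**Algorithm 3: Regionwise Capped Optimism**

In episode $t$, consider the following finite game for each $\pi\in\Pi$. Start with $u_{H+1}=0$. For $h=H,\dots,1$, put $v=u_{h+1}(\cdot,\pi)$ and play:

1. The minimizer chooses $g\in\mathcal C_h^{\mathrm{src}}(v)$ and $f^-\in\mathcal C_{t,h}(v)$.
2. The maximizer chooses $f^+\in\mathcal C_{t,h}(v)$.
3. Set $u_h=\min\{f^+,\max\{g,f^-\}\}$.

The payoff is $u_1(\rho,\pi)$. Deploy a policy whose game value $W_t(\pi)$ is largest.

**Definition 3** (Regional transfer cost). *Let*

$$\Gamma^{\mathrm{reg}}_t(\nu)=\sum_h\max_{v,g,f}\ \mathbb E_{d_h^\nu}\min\big\{(\mathcal T_h^{\mathrm{tar}}v-g)_+,\ (\mathcal T_h^{\mathrm{tar}}v-f)_+\big\}.$$

*The maximum is over $v\in\mathcal V_{h+1}$ and $g,f\in\mathcal F_h$ with*

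$$\|g-\mathcal T_h^{\mathrm{src}}v\|_{\mu_h}^2\le\epsilon,\qquad \sum_{i<t}\|f-\mathcal T_h^{\mathrm{tar}}v\|^2_{d_h^{\pi_i}}\le72H^2\iota.$$

*The local overvaluation is $\omega_h=\max_{v\in\mathcal V_{h+1}}(\mathcal T_h^{\mathrm{src}}v-\mathcal T_h^{\mathrm{tar}}v)_+\le H\Delta_h$.*

**Theorem 3** (Region-level regret). *Under Assumption 2, with probability at least $1-\delta_0$, simultaneously for all $\nu\in\Pi$ and all regions $X_1,\dots,X_H$, Algorithm 3 satisfies*

$$\sum_{t\le T}(V^\nu-V^{\pi_t})\le\sum_{t}\Gamma_t^{\mathrm{reg}}(\nu)+\sum_{t,h}\int_{X_h^c}\omega_h\,dd_h^{\pi_t}+\sum_h\sqrt{\Lambda\,c_h(\Pi,X_h)\,T}+2H\xi T. \tag{6}$$

**Reading the bound.** Taking $X_h=\{\omega_h>0\}$ removes the second term, although the algorithm does not know this region. Pairs off the comparator's route cost nothing if they are merely uncovered. On its route, a pair contributes to the first term only when both datasets permit an underestimate. This cost ranges over more continuations than Definition 1, so the two are not ordered in general.

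## 5 STRUCTURED MDPS AND LOWER BOUNDS

### 5.1 Explicit bounds

**Corollary 4.** *On the event of Theorem 3, let $c=\max_hc_h(\Pi,\{\Delta_h>0\})$ and*

$$\mathsf R=H\sqrt{\Lambda cT}+2H^2\sqrt T=\widetilde O\big(H^2\sqrt{(1+c)\iota T}\big).$$

*(a) If $d_h^\nu\le C\mu_h$ for all $h$, the regret against $\nu\in\Pi$ is at most*

$$HT\sqrt{C\epsilon}+HT\sum_h\mathbb E_{d_h^\nu}\Delta_h+\mathsf R.$$

*(b) Suppose both MDPs are linear in a common $d$-dimensional feature map, and the features of shifted pairs span at most $r$ dimensions per stage. With nets for $\mathcal F_h$ and the default $\Pi$, we have $\mathsf R=\widetilde O(H^2\sqrt{(1+r)dT})$.*

*(c) Suppose rewards, kernels, and critics are constant on the blocks of a partition of $\mathcal S\times\mathcal A$. Let block $b$ have shift $\Delta_{h,b}$ and masses $p_{h,b}$, $q_{h,b}$, $m_{t,h,b}$ under $d_h^\nu$, $\mu_h$, $\sum_{i<t}d_h^{\pi_i}$. Then $c$ is at most the largest number of shifted blocks at a stage, and the regret against $\nu$ is at most*

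$$\sum_{t,h,b}p_{h,b}\min\Big\{H\Delta_{h,b}+\sqrt{\epsilon/q_{h,b}},\ \sqrt{72H^2\iota/m_{t,h,b}}\Big\}+\mathsf R.$$

**Reading the bound.** If a covered comparator avoids the shift, part (a) gives the usual single-policy offline rate plus the cost of learning the shifted region. Part (c) has the blockwise minimum requested in Remark 12 of HDS, with the online error measured at the learner's own visits. Since $\iota$ grows with the number of blocks, we do not claim sharper tabular minimax rates.

### 5.2 Lower bounds

Theorem 7 of HDS shows that a comparator term is unavoidable. We consider instances where that term is zero.

**Theorem 5** (The square-root cost is necessary). *Let $H,C\ge2$, $d\ge1$, and $T\ge Cd$ be integers. There is a family with $|\mathcal F|=C^d+1$ that satisfies Assumptions 1 and 2 for all policies with $\xi=0$, and has $c_1\le C$ and $c_h=0$ for $h\ge2$. For small enough $\epsilon>0$, all $\delta_h^{\pi^\star|\pi}(\epsilon)$ and $\Gamma_t^{\mathrm{reg}}(\pi^\star)$ vanish. For every $n$, every algorithm has on some instance*

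$$\mathbb E\,\mathrm{Regret}(T)\ge(H-1)\sqrt{CdT}/24.$$

**Reading the bound.** The exploration terms in (4) and (6) are $\widetilde O(H\sqrt{CdT})$ on this family. The construction also shows that target interaction is needed to remove the second term of (1).

**Theorem 6** (Ordinary completeness does not suffice for regions). *For each $m\ge2$, there is a family with $H=3$, $|\mathcal A|=2^m$, and $|\mathcal F|\le2^{2m+1}$ such that:*

1. *Assumption 1 holds for all policies.*
2. *The shifted pairs reachable in the target form regions of size $c_h\le1$, and $\pi^\star$ avoids them.*
3. *For $\epsilon<1/(4m)$, source consistency identifies the source backup of every member of $\mathcal F$ exactly. Hence $\delta_h^{\pi^\star|\pi}(\epsilon)=0$, and $\Gamma_t^{\mathrm{reg}}(\pi^\star)$ vanishes when restricted to continuations from $\mathcal F$.*
4. *For every $n$ and $T<2^{m-1}$, every algorithm has expected regret at least $T/8$ on some instance.*

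**Reading the bound.** A version of (6) under Assumption 1 alone would give $\widetilde O(\sqrt{mT})$ here. Thus Theorem 1 cannot charge shifted pairs in place of overvalued policies, and Theorem 3 needs an assumption beyond those of HDS.

## 6 CONCLUSION

An overvalued route can be corrected at a square-root cost while the source remains in use. Ordinary completeness supports this for whole policies, and completeness for clipped critics supports it for individual regions. These guarantees are statistical, since the algorithms enumerate critics or solve a game over confidence sets. Obtaining them with the oracle efficiency of pessimistic Hedge remains open.

## ORGANIZATION OF THE APPENDIX

Appendix A collects standard tools in the forms needed here. Appendix B proves Theorem 1 and verifies the example. Appendix C proves Theorems 2 and 3 and Corollary 4. Appendix D proves the lower bounds.

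## A ANALYSIS TOOLS

**Lemma 7** (Value difference; Cai et al., 2020; Shani et al., 2020). *For policies $\nu,\pi$ and bounded $u$ with $u_{H+1}=0$,*

$$V^\nu-u_1(\rho,\pi)=\sum_h\mathbb E_\nu[u_h(s_h,\nu)-u_h(s_h,\pi)]-\sum_h\mathbb E_\nu[e_h^{\mathrm{tar}}(u,\pi)].$$

*Proof.* Sum $\mathbb E_\nu[e_h^{\mathrm{tar}}(u,\pi)]=\mathbb E_\nu[u_h(s_h,\nu)-r_h-u_{h+1}(s_{h+1},\pi)]$ over $h$ and rearrange. □

We also use the Hedge inequality (Freund & Schapire, 1997; HDS, Lemma 12). If $g^k\in[0,H]^{\mathcal A}$, $p^1$ has full support, and $p^{k+1}\propto p^ke^{\eta g^k}$, then every distribution $p$ satisfies

$$\sum_{k\le K}\langle g^k,p-p^k\rangle\le\mathrm{KL}(p\|p^1)/\eta+\eta H^2K/8. \tag{7}$$

**Lemma 8** (Least squares; cf. Jin et al., 2021). *Fix the classes $\mathcal V_{h+1}$ and collect episodes adaptively in $M$. Let $d_{i,h}$ be the conditional occupancy of episode $i$. For a prefix of the episodes, put $D(g)=\sum_i\|g-\mathcal T_h^Mv\|^2_{d_{i,h}}$. With probability at least $1-\delta_0/2$, for every prefix, stage, and $v\in\mathcal V_{h+1}$:*

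*(i) every $g\in\mathcal F_h$ with $D(g)\le H^2\iota$ belongs to the confidence set;*

*(ii) if such a function exists, every member of the confidence set has $D(g)\le72H^2\iota$.*

*Proof.* Fix $h,v,g$. Let $q=\mathcal T_h^Mv$ and $y=r_h+v(s_{h+1})$, and let $Z_i=(g-y)^2-(q-y)^2$ in episode $i$. Then $|Z_i|\le H^2$. Its conditional mean is $m_i=\|g-q\|^2_{d_{i,h}}$, and its conditional second moment is at most $4H^2m_i$.

Take $\theta=1/(8H^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\pm\theta Z_i}$ is at most $\exp(\theta m_i(\pm1+\frac12))$. By Ville's inequality, except with probability $2e^{-\iota}$, every prefix sum $S(g)=\sum_iZ_i$ satisfies

$$\tfrac12D(g)-8H^2\iota\le S(g)\le\tfrac32D(g)+8H^2\iota.$$

A union bound over at most $HN$ triples costs $\delta_0/2$.

If $D(g_0)\le H^2\iota$, then $S(g_0)\le9.5H^2\iota$, while every $S(g)\ge-8H^2\iota$. This proves (i). Any accepted $g$ has $S(g)\le S(g_0)+18H^2\iota\le27.5H^2\iota$, so $D(g)\le71H^2\iota$. □

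The next lemma combines the coverability potential of Xie et al. (2023) with the elliptical potential (Abbasi-Yadkori et al., 2011).

**Lemma 9** (Regional potential). *Let $\nu_1,\dots,\nu_J$, with $J\le T$, be restrictions to $X$ of stage-$h$ occupancies of policies in $\mathcal P$. Let $e_t=g_t-\mathcal T_h^{\mathrm{tar}}v_t$ with $g_t\in\mathcal F_h$ and $v_t\in\mathcal V_{h+1}$. If $\sum_{i<t}\|e_t\|_{\nu_i}^2\le72H^2\iota$ for all $t$, then*

$$\sum_t\Big(\int|e_t|\,d\nu_t\Big)^2\le\Lambda\,c_h(\mathcal P,X).$$

*Proof.* Put $D_0=J^{-1}\sum_i\nu_i$ and $D_t=D_0+\sum_{i\le t}\nu_i$. Then $D_J=(J+1)D_0$. Since $|e_t|\le H$ and $\iota\ge1$, we have $\|e_t\|^2_{D_t}\le74H^2\iota$.

*Coverability.* Let $m\ge\nu_t$ for all $t$, and identify measures with their densities relative to $m$. Then $\nu_t\le1$. Cauchy–Schwarz on $\{D_0>0\}$ gives

$$\Big(\int|e_t|\,d\nu_t\Big)^2\le74H^2\iota\int\frac{\nu_t^2}{D_t}\,dm\le74H^2\iota\int\log\frac{D_t}{D_{t-1}}\,dm.$$

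The sum telescopes to at most $\Lambda$ times the mass of $m$.

*Rank.* Let $\phi$ be a basis, of length $r$, for the span of the $e_t$ in $L^2(D_0)$. The matrices $A_t=\int\phi\phi^\top dD_t$ are positive definite. Cauchy–Schwarz gives

$$\Big(\int|e_t|\,d\nu_t\Big)^2\le\|e_t\|_{\nu_t}^2\le\|e_t\|^2_{D_t}\operatorname{tr}(I-A_t^{-1}A_{t-1})\le74H^2\iota\log\frac{\det A_t}{\det A_{t-1}}.$$

Since $A_J=(J+1)A_0$, the sum is at most $\Lambda r$. □

## B SOURCE-CAPPED OPTIMISM

### B.1 A nearly greedy starting point

Candidates must stay nearly greedy for their critics, so that target tests control their values. They must also compete with an arbitrary optimal policy, which may be the only one the source covers. The next lemma reconciles these requirements.

**Lemma 10.** *Some $f^\circ\in\mathcal F$ satisfies $f^\circ=Q_{\mathrm{tar}}^{\pi^\circ}$, where $\pi^\circ=\pi_{f^\circ}$. For every optimal $\pi^\star$,*

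$$\lambda(V^\star-V^{\pi^\circ})+\sum_h\mathbb E_{\pi^\star}\mathrm{KL}\big(\pi_h^\star(\cdot|s_h)\,\|\,\pi_h^\circ(\cdot|s_h)\big)\le H\ell. \tag{8}$$

*Moreover, for all $f,h,s$,*

$$\max_af_h(s,a)-f_h(s,\sigma_f)\le(\ell+\eta KH)/\lambda. \tag{9}$$

*Proof.* The policy $\pi_f$ results from $T$ updates at rate $\eta_1$, so all $\pi^{f,k}$ lie in $\overline\Pi$. By realizability, $f\mapsto Q_{\mathrm{tar}}^{\pi_f}$ maps $\mathcal F$ into itself. Its stage-$h$ output depends only on $f_{h+1},\dots,f_H$. Backward induction shows that $H$ applications reach a fixed point $f^\circ$.

For $p\propto e^z$ with entropy $\mathrm{Ent}(p)\le\ell$, we have

$$\log\sum_ae^{z(a)}=\langle p,z\rangle+\mathrm{Ent}(p). \tag{10}$$

Hence $-\log\pi_h^\circ(a|s)\le\lambda(f_h^\circ(s,\pi^\circ)-f_h^\circ(s,a))+\ell$. Average along $\pi^\star$ and sum over $h$. The left side is at least the divergence in (8). By Lemma 7, the right side equals $\lambda(V^{\pi^\circ}-V^\star)+H\ell$. This proves (8).

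Finally, $\sigma_f\propto e^{\lambda f+w}$ with $0\le w\le\eta KH$. For $z=\lambda f_h(s,\cdot)+w_h(s,\cdot)$, the left side of (10) is at least $\lambda\max_af_h(s,a)$. The right side is at most $\lambda f_h(s,\sigma_f)+\eta KH+\ell$. □

### B.2 Proof of Theorem 1

Condition on valid source sets and work on the event of Lemma 8 for the target. By completeness, part (ii) applies to all continuations used. Put $\alpha_0=H\ell/\lambda$ and $\alpha_1=H(\ell+\eta KH)/\lambda$. Substitution gives

$$T(\alpha_0+\alpha_1)=H^2\big(\sqrt{\ell/2}+\sqrt K\big). \tag{11}$$

*The index is large.* Apply Lemma 7 with $\nu=\pi^\star$, $\pi=\pi^{f^\circ,k}$, and $u=g^k$. Source validity and Cauchy–Schwarz bound the residual terms by $\sum_h(\delta_h^{\pi^\star|\pi^{f^\circ,k}}(\epsilon))^{1/2}$. By (8), the initial divergence is at most $H\ell$. Thus (7) bounds the comparison terms, summed over $k$ and $h$, by

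$$H\ell/\eta+\eta H^3K/8=H^2\sqrt{K\ell/2}.$$

Since $\sigma^\circ=\sigma_{f^\circ}$ is the iterate with largest $L$, averaging over $k$ yields

$$L(\sigma^\circ)\ge V^\star-\Gamma. \tag{12}$$

Also $U(f^\circ)=V^{\pi^\circ}\ge V^\star-\alpha_0$ by (8). The critic $f^\circ$ has zero target residual, so it is never rejected. Therefore

$$I(f^t)\ge I(f^\circ)\ge V^\star-\alpha_0-\min\{\Gamma,\tau\}.$$

*The index exceeds the deployed value by little.* Let $b_t=\sum_h\mathbb E_{\pi_t}|e_h^{\mathrm{tar}}(f^t,\pi_{f^t})|$. Lemma 7 with $\nu=\pi_t$, $\pi=\pi_{f^t}$, and $u=f^t$, together with (9), gives

$$U(f^t)-V^{\pi_t}\le b_t+\alpha_1. \tag{13}$$

The definition of the index then implies

$$I(f^t)-V^{\pi_t}\le\alpha_1+\min\{b_t,\mathrm{ov}(\pi_t)\}+(b_t-\tau)_+.$$

Since $(b-\tau)_+\le b^2/(4\tau)$, the two bounds on the index combine to

$$V^\star-V^{\pi_t}\le\min\{\Gamma,\tau\}+\alpha_0+\alpha_1+\min\{b_t,\mathrm{ov}(\pi_t)\}+\frac{b_t^2}{4\tau}. \tag{14}$$

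*Summation.* Since $f^t$ is accepted, Lemma 8 gives $\sum_{i<t}\|e_h^{\mathrm{tar}}(f^t,\pi_{f^t})\|^2_{d_h^{\pi_i}}\le72H^2\iota$. This remains true on any subsequence of episodes. Lemma 9 is deterministic, so together with Minkowski's inequality it gives, for all $\mathcal P$ at once,

$$\sum_{t:\pi_t\in\mathcal P}b_t^2\le\Lambda\kappa(\mathcal P).$$

Sum (14) over $t$. Bound the second minimum by $b_t$ when $\pi_t\in\mathcal P$ and apply Cauchy–Schwarz. Otherwise bound it by $\mathrm{ov}(\pi_t)$. The case $\mathcal P=\Pi_c$ controls the last term, and (11) completes the proof of (3). Taking $\mathcal P=\mathcal P_+$ gives (4). □

### B.3 One overvalued action

Let $H=2$, $T\ge16$, and $\mathcal A=\{0,\dots,2T\}$, with a hidden action $\theta\ne0$. The first action determines the probability of reaching a state of reward one. In the source, this probability is $1$ for action $0$, $1/2$ for $\theta$, and zero otherwise. The target changes only the probability for action $0$, to zero. The behavior policy mixes $0$ and $\theta$ equally, and $\mathcal F$ contains the source and target value functions for all $\theta$.

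For $\epsilon<1/8$, only the true source critic is source-consistent, and the comparator moduli vanish. Hedge updates from the uniform policy with this critic keep $\pi(\theta)\le\pi(0)$. The source-informed learners of HDS therefore lose at least $1/4$ per episode. A learner without source data finds a uniformly random $\theta$ with probability at most $1/2$, so its expected regret is at least $T/4$.

Run Algorithm 1 with $K=T$ and $\tau=\infty$. The best action of $f$ has a logit advantage of at least $\lambda/2-\eta K=\sqrt{2\ell}\,(T/2-\sqrt T)\ge\ell$ under $\sigma_f$. Each other action thus has probability at most $1/|\mathcal A|$. The candidates built from source-type critics form a set with $\kappa(\mathcal P)\le2$. All other candidates have $\mathrm{ov}\le1/|\mathcal A|$. With $\delta_0=1/T$, the bound (3) is $O(\sqrt T\log T)$.

## C CERTIFICATION AND REGIONAL ADAPTATION

### C.1 Proof of Theorem 2

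Use the events of Appendix B.2. By the maximal Azuma–Hoeffding inequality, except with probability $2e^{-\iota}\le\delta_0$, all prefix sums of $R_t-V^{\pi_t}$ have magnitude at most $H\sqrt{\iota T/2}$. The stopping statistic overshoots its threshold by at most $H$. Hence

$$\sum_{t\le t_0}(L_t(\pi_t)-V^{\pi_t})\le2H^2\sqrt{\iota T}+H+H\sqrt{\iota T/2}\le4H^2\sqrt{\iota T}. \tag{15}$$

We next bound $L_t(\sigma^\circ)$ from below in two ways. First, $L_t(\sigma^\circ)\ge L(\sigma^\circ)\ge V^\star-\Gamma$ by (12).

Second, by Lemma 8, a critic attaining $L_t(\sigma^\circ)$ is feasible for the moduli in $\widetilde\Gamma_t$. Lemma 7 then gives $L_t(\sigma^\circ)\ge V^{\sigma^\circ}-\widetilde\Gamma_t$. This also holds if there is no such critic, since then $L_t(\sigma^\circ)=H$. The argument for (13), applied to $f^\circ$, gives $V^{\sigma^\circ}\ge V^\star-\alpha_0-\alpha_1$.

Since $\pi_t$ maximizes $L_t$,

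$$V^\star-L_t(\pi_t)\le\min\{\Gamma,\widetilde\Gamma_t\}+\alpha_0+\alpha_1.$$

Summing and using (11) and (15) proves (5). After a stop, (14) holds in each episode, and the summation in Appendix B.2 applies to those episodes.

Finally, suppose all residuals in the last claim are at most $H^2\iota/T$. For each $t\le t_0$, Lemma 8(i) accepts $Q_{\mathrm{src}}^{\pi_t}$. Lemma 7 gives $L_t(\pi_t)-V^{\pi_t}\le H^2\sqrt{\iota/T}$. The stopping statistic is then at most $H^2\sqrt{\iota T}+H\sqrt{\iota T/2}$, which is below the threshold. □

### C.2 Proof of Theorem 3

Apply Lemma 8 to both datasets. Since $\max\{n,T\}\xi^2\le H^2\iota$, each $[\mathcal T_h^Mv]$ lies in its confidence set and part (ii) applies. These statements are uniform in $v$, so they hold along every play of every game. Write $q_h=\mathcal T_h^{\mathrm{tar}}v$ for the continuation $v$ reached at stage $h$.

*The comparator's game.* Let the maximizer always choose $f^+=[q_h]$. Whatever the minimizer does,

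$$q_h-u_h=\max\big\{q_h-f^+,\min\{q_h-g,q_h-f^-\}\big\}\le\xi+\min\{(q_h-g)_+,(q_h-f^-)_+\}.$$

The triple $(v,g,f^-)$ is feasible in Definition 3. By Lemma 7 with $\pi=\nu$, this strategy guarantees

$$W_t(\nu)\ge V^\nu-\Gamma_t^{\mathrm{reg}}(\nu)-H\xi.$$

*The deployed policy's game.* Let the minimizer always choose $g=[\mathcal T_h^{\mathrm{src}}v]$ and $f^-=[q_h]$, and let the maximizer respond optimally. The resulting payoff is at least $W_t(\pi_t)$. Along this play, put $e_{t,h}=f^+-q_h$. Since $\max\{g,f^-\}-q_h\le\omega_h+\xi$,

$$u_h-q_h\le\min\{e_{t,h},\omega_h+\xi\}\le\xi+\mathbf 1_{X_h}|e_{t,h}|+\mathbf 1_{X_h^c}\,\omega_h.$$

Lemma 7 gives

$$W_t(\pi_t)-V^{\pi_t}\le H\xi+\sum_h\Big(\int_{X_h}|e_{t,h}|\,dd_h^{\pi_t}+\int_{X_h^c}\omega_h\,dd_h^{\pi_t}\Big).$$

*Summation.* Since $f^+\in\mathcal C_{t,h}(v)$, we have $\sum_{i<t}\|e_{t,h}\|^2_{d_h^{\pi_i}}\le72H^2\iota$. Lemma 9 and Cauchy–Schwarz give

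$$\sum_t\int_{X_h}|e_{t,h}|\,dd_h^{\pi_t}\le\sqrt{\Lambda c_h(\Pi,X_h)T}.$$

Combining these bounds with $W_t(\pi_t)\ge W_t(\nu)$ proves (6). □

For the default policy class, define $f_h=[\mathcal T_h^{\mathrm{tar}}\max_af_{h+1}(\cdot,a)]$ backward in $h$. This is possible because $\mathcal F_h\subseteq\mathcal U_h$. Let $\pi$ be greedy for $f$. Lemma 7 gives $V^\star-f_1(\rho,\pi)\le H\xi$ and $f_1(\rho,\pi)-V^\pi\le H\xi$, so $\pi$ is $2H\xi$-optimal.

### C.3 Proof of Corollary 4

Take $X_h=\{\Delta_h>0\}$ in (6). The second term vanishes, and the last two total at most $\mathsf R$. Pointwise,

$$(\mathcal T_h^{\mathrm{tar}}v-g)_+\le H\Delta_h+|\mathcal T_h^{\mathrm{src}}v-g|.$$

Part (a) follows from Cauchy–Schwarz and $d_h^\nu\le C\mu_h$.

For (b), every backup is linear with values in $[0,H-h+1]$. The set of such functions has an internal $\xi$-net of size at most $(1+2H/\xi)^d$. Using this net at $\xi=H/\sqrt{\max\{n,T\}}$ gives Assumption 2 and $\iota=\widetilde O(d)$. Residuals are linear, so their rank on $X_h$ is at most $r$.

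For (c), all residuals are constant on blocks, which gives the rank bound. On block $b$, the constraints of Definition 3 imply $|\mathcal T_h^{\mathrm{src}}v-g|\le\sqrt{\epsilon/q_{h,b}}$ and $|\mathcal T_h^{\mathrm{tar}}v-f|\le\sqrt{72H^2\iota/m_{t,h,b}}$. Substitute these into $\Gamma_t^{\mathrm{reg}}(\nu)$. □

## D LOWER BOUNDS

Both constructions use a separate state space at each stage.

### D.1 Proof of Theorem 5

*Construction.* There are $C$ actions and $d$ equally likely initial states, all with reward zero. The first transition enters an absorbing good or bad state, paying one or zero per remaining step. Put $\alpha=\frac16\sqrt{Cd/T}\le\frac16$.

In the source, every action succeeds with probability $\frac12+\alpha$. In target $\theta\in[C]^d$, action $\theta_i$ keeps this probability at state $i$, and the other actions have probability $\frac12$. The behavior policy is uniform.

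Let $\mathcal F$ contain the value functions of these $C^d+1$ MDPs. They do not depend on the policy, and $\mathcal F_h$ is a singleton for $h\ge2$. Both assumptions and the size bounds follow. For $\epsilon<(H-1)^2\alpha^2/2$, only the source critic is source-consistent. The kernels agree along $\pi^\star$, so the comparator terms vanish.

*Information argument.* We follow Auer et al. (2002). Source data are independent of $\theta$. Fix $i$ and all other coordinates. Let $\mathbb P_j$ be the interaction law when $\theta_i=j$, and let $\mathbb P_0$ be the law when all actions at $i$ succeed with probability $\frac12$ in the target.

If $n_j$ counts target plays of $(i,j)$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\alpha^2)\,\mathbb E_0n_j\le4\alpha^2\mathbb E_0n_j,\qquad\sum_j\mathbb E_0n_j=T/d.$$

Put $Z_j=T^{-1}\sum_t\pi_t(j|i)$, so $\sum_jZ_j=1$. The inequalities of Pinsker and Jensen yield

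$$\frac1C\sum_j\mathbb E_jZ_j\le\frac1C+\sqrt{\frac{2\alpha^2T}{Cd}}\le\frac34.$$

Each wrong action loses $(H-1)\alpha$. Averaging over $i$ and $\theta$ gives expected regret at least $(H-1)\alpha T/4$, as claimed. □

With no target episodes, take $\alpha=1/4$ in the same family. The output is independent of $\theta$, so its average suboptimality is at least $(H-1)/8$, although the comparator moduli vanish.

### D.2 Proof of Theorem 6

*Construction.* Let $\mathcal A=\{0,1\}^m$ and $J=\mathcal A\setminus\{0\}$. The initial state is uniform on $s^1,\dots,s^m$. The second-stage states are $x$, the states $w_1,\dots,w_m$, and $y_i,z_i$ for $i\in J$. From a second-stage state $s$, every action reaches a terminal state of reward one with probability $q(s)$. All other rewards are zero.

The source uses $q_0\equiv\frac12$. Target $\theta\in J$ uses $q_\theta$, where for $j\in J$

$$q_j(x)=0,\qquad q_j(w_k)=j_k,\qquad q_j(y_i)=\tfrac12+\tfrac12\mathbf 1\{i=j\},\qquad q_j(z_i)=\tfrac14+\tfrac14\mathbf 1\{i=j\}.$$

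In both environments of instance $\theta$, the first action $\theta$ leads to $z_\theta$. Any other $i\in J$ leads to $x$ or $y_i$ with equal probability. Action $0$ at $s^k$ leads to $w_k$ in the source and to $x$ in the target. The behavior policy always plays $0$.

*Completeness.* Let $\mathcal F_3$ contain only the terminal reward, and let $\mathcal F_2=\{q_0\}\cup\{q_j:j\in J\}$. These functions do not depend on the action, so their backups do not depend on the policy.

The backup of $q_0$ is $\frac12$. For $j\in J$, the backup of $q_j$ at any action $i\in J$ is $\frac14+\frac14\mathbf 1\{i=j\}$, because $q_j(z_i)=\frac12q_j(x)+\frac12q_j(y_i)$. At $(s^k,0)$, it is $j_k$ in the source and zero in the target.

None of these backups depends on $\theta$. Let $\mathcal F_1$ contain all $2|J|+1$ of them, and let $\mathcal F=\mathcal F_1\times\mathcal F_2\times\mathcal F_3$. This proves claim 1 and the cardinality bound.

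*The shifted region.* The second-stage states reachable in the target are $x$, $z_\theta$, and $y_i$ for $i\ne\theta$. Among them, $q_\theta$ differs from $q_0$ only at $x$. The reachable shifted regions are therefore $\{(s^k,0):k\le m\}$, of coverability at most one, and $\{x\}\times\mathcal A$, of rank at most one. Action $\theta$ avoids both and has value $\frac12$. Every other action has value at most $\frac14$. This proves claim 2.

*Source identification.* On the pairs $(s^k,0)$, the source backups are the constant vector $\frac12$ and the distinct nonzero vectors $j$. The remaining members of $\mathcal F_1$ vanish there. Each source backup is thus at squared $\mu_1$-distance at least $\min\{1/4,1/m\}$ from every other member. At stage two, $\|q_j-q_0\|^2_{\mu_2}=1/4$ for all $j\in J$. Since the kernels agree along $\pi^\star$, claim 3 follows.

*Regret.* The source data have the same law for every $\theta$. Consider a reference target in which every $i\in J$ leads to $x$ or $y_i$ equally, action $0$ leads to $x$, $q(x)=0$, and $q(y_i)=\frac12$. Couple it with instance $\theta$ so that the two runs agree until $\theta$ is first played at stage one.

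The reference run tries at most $T$ first actions. For uniform $\theta$, the learner therefore ever plays $\theta$ with probability at most $T/|J|\le\frac12$. Every other first action loses at least $\frac14$, so the average expected regret is at least $T/8$. □
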